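# Universal Evolvability: Three Hidden Layers Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about evolvability is which distributions of offspring a single neural network can have. Gajewski, Clune, Stanley and Lehman described a ReLU network with five hidden layers whose small mutations switch between two prescribed functions. They asked whether the depth can be reduced, whether tanh can be used, and whether more functions, or uncountably many, can be merged. This paper answers all of these questions and finds the exact depth.

When every weight and bias receives an i.i.d. perturbation, three hidden layers can approximate *any* probability distribution on continuous functions in the uniform norm. Two hidden layers cannot, for any monotone activation, width or mutation law. For ReLU networks the mutations need not even be small. Three hidden layers suffice for every nondegenerate bounded mutation law. For Gaussian mutations of any variance, they suffice outside a set of inputs of arbitrarily small measure. The idea behind these last results is that a large population of rarely active units can compute accurately under noise of any size.

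## 1 Introduction

An individual is evolvable, in one common sense of the word, if its random mutants behave in diverse ways. Evolvability ES [1] optimizes this property directly, and in locomotion tasks it finds networks whose mutants walk in nearly every direction. The theorem that supports the algorithm is more modest: it concerns two behaviors, one activation function, five hidden layers and very small mutations.

Two difficulties stand in the way of a general theory. The first is *coherence*. A mutant must choose one behavior and follow it on all inputs, although the effect of a mutation varies with the input. The second is *robustness*. The weights that carry out the chosen behavior are mutated as strongly as the weights that choose it.

This paper shows that coherence costs exactly three hidden layers. The first layer cannot make a random choice that is shared by all inputs. The second can, but only separately in each unit. A third is needed to turn that choice into a behavior.

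For ReLU networks and a broad class of mutation laws, robustness costs no further depth. If the units of the last hidden layer are rarely and weakly active, mutations of their outgoing weights hardly matter. If their thresholds are also spread with exponential density, mutations of their incoming weights essentially multiply the total response by a known constant.

## 2 Background

### 2.1 Merging Two Policies

The theorem of Gajewski et al. [1, Section S6] takes continuous functions $g,h$ on $[0,1]^n$ and $\varepsilon>0$. It asserts that there is $\delta_2>0$ such that, for each $0<\delta_1<\delta_2$, some ReLU network with five hidden layers has the following property. Under i.i.d. perturbations with distribution function $F$, it is uniformly $\varepsilon$-close to $g$ with probability at least $F(\delta_2)-F(\delta_1)$, and to $h$ with probability at least $F(-\delta_1)-F(-\delta_2)$.

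The proof sketch uses a large constant activation to amplify the mutation of one weight, a device that we borrow in Lemma 3. The sketch treats all perturbations as small, and it does not account for mutations of the zero weights that leave the large unit. Here every parameter mutates, including those equal to zero.

### 2.2 Expressive Encodings

Meyerson, Qiu and Miikkulainen [2] proved that simple genetic operators can produce arbitrary discrete distributions of phenotypes. For neural networks they treat single-point mutation when the phenotype is a bit string, and uniform crossover when it is a bit string or the network's own function. They feed random control values to a universal approximator, and we follow this plan. In their constructions the approximator is inherited intact, either surely or with high probability. Under i.i.d. mutation it is not.

### 2.3 Networks with Independent Random Weights

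A Gaussian mutant is a mean-field Bayesian network in which all variances are equal. When the variances can be chosen separately, two hidden layers can approximate any mean and variance functions (Foong et al. [3]) and the predictive distribution at each input (Farquhar et al. [4]). Those constructions make almost all weights nearly deterministic. Our lower bound shows that, with a common mutation law, two hidden layers are not universal for distributions over functions.

Manita et al. [5] approximate a deterministic function under dropout noise by averaging many copies of a network. Plain averaging fails for additive mutations, because every new copy brings a new noisy output weight.

## 3 Approach: Realizing a Distribution by Mutation

### 3.1 Formal Description

Let $X=[0,1]^n$, and let $\sigma$ be a continuous activation. A network with $k$ hidden layers computes

$$H^0(x)=x,\qquad H^i(x)=\sigma\big(W^iH^{i-1}(x)+b^i\big),\qquad f_\theta(x)=\langle w,H^k(x)\rangle .$$

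Consecutive layers are fully connected. There is no output bias, since nothing could cancel its mutation.

Given a *mutation law* $\nu$ on $\mathbb R$, the *mutant* is $\tilde f=f_{\theta+\xi}$, where the coordinates of $\xi$ are i.i.d. with law $\nu$. The law is *nondegenerate* if it is not a point mass.

Let $\mu$ be a Borel probability measure on $C(X)$. The network **$\varepsilon$-realizes $\mu$ on $E\subseteq X$** if $\tilde f$ can be coupled with a random function $G\sim\mu$ so that

$$\mathbb P\Big(\sup_{x\in E}|\tilde f(x)-G(x)|>\varepsilon\Big)\le\varepsilon .$$

When $E$ is not mentioned, $E=X$. The measure $\mu$ may have uncountable support. For example, it may be uniform on a circle of policies, one for each direction of travel.

### 3.2 Feasibility and Its Limits

The table gives the least number of hidden layers with which every $\mu$ can be realized to every accuracy.

| Activation | Mutations | Inputs | Least depth |
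|---|---|---|---|
| ReLU, tanh, sigmoid and others | any nondegenerate law, scaled down enough | all of $X$ | **3** |
| ReLU | any nondegenerate bounded law, of any size | all of $X$ | **3** |
| ReLU | Gaussian, of any variance | any finite set, or all but a set of small measure | **3** |
| ReLU | Gaussian, of any variance | all of $X$ | between 3 and 5 |

The upper bounds are Theorem 1 (Section S2) and Theorem 2 (Section S3). The lower bounds are Theorem 3 (Section S4), which uses only finitely many inputs.

The lower bound already applies to the two-function problem of [1]. If $g-h$ has opposite signs at the corners $(0,\dots,0)$ and $(1,\dots,1)$, no ReLU network with two hidden layers can produce each of $g$ and $h$ with probability $0.43$. With three hidden layers, both probabilities can approach $1/2$.

## 4 Discussion and Conclusion

Isotropic mutation in parameter space places no restriction on the distribution of offspring behaviors that can be approximated, once a network has three hidden layers. For ReLU networks under large mutations, what matters is the tail of the mutation law rather than its scale. Uniform noise of any width can be overcome, whereas Laplace noise of fixed scale leaves an error at every depth (Proposition 1).

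These are existence results. The networks may be extremely wide, and we do not claim that Evolvability ES finds them. Two questions remain open. One is how the width must grow with the mutation size. The other is whether fixed Gaussian mutations need three, four or five hidden layers in the uniform norm.

# Supplemental Information

Section S1 lists the standard facts that we use. Sections S2 and S3 give the constructions for small and for arbitrary mutations. Section S4 proves the lower bounds.

## S1 Preliminaries

For a random variable $Z$, or its law, write $Q(Z,r)=\sup_a\mathbb P(a\le Z\le a+r)$. Adding an independent variable to $Z$ does not increase $Q$. A nondegenerate law has $Q(\nu,r)<1$ for some $r>0$.

- **(F1) Universal approximation [6].** If $\sigma$ is continuous and not a polynomial, networks with one hidden layer are dense in $C(K)$ for every compact $K\subset\mathbb R^d$.
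- **(F2) Kolmogorov–Rogozin inequality [7].** There is an absolute constant $C$ such that, for i.i.d. $Z_i$ and $0<r\le R$,
$$Q(Z_1+\dots+Z_m,R)\le \frac{CR}{r\sqrt{m(1-Q(Z_1,r))}} .$$
- **(F3) Harris's inequality (see [8]).** Two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.
- **(F4) Poisson processes [9].** Attaching i.i.d. marks to a Poisson process gives a Poisson process with the product intensity. A measurable change of coordinates gives one with the image intensity. If the intensity is $M$ and $u\ge0$ is $M$-integrable, the sum of $u$ over the points has mean $\int u\,dM$ and variance $\int u^2\,dM$.

Since $C(X)$ is separable, every $\mu$ can be coupled, to any accuracy, with the uniform distribution on a list of $2^q$ functions (repetitions allowed). Couplings can be composed, so the upper bounds need only be proved for such lists. We always take $\varepsilon<1$.

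## S2 Small Mutations

Call a family $\mathcal N$ of laws *admissible* if it is tight and $\sup_{\nu\in\mathcal N}Q(\nu,r)<1$ for some $r>0$. Any single nondegenerate law forms an admissible family. No moments or symmetry are required, and atoms are allowed.

**Theorem 1.** *Let $\sigma$ be continuous, not a polynomial, and differentiable at some point $z_0$ with $\sigma'(z_0)\neq0$. Let $\mathcal N$ be admissible. For every $\mu$ and $\varepsilon>0$ there is $\delta_0>0$ with the following property. For each $0<\delta<\delta_0$, a single network with three hidden layers $\varepsilon$-realizes $\mu$ under the mutation $\delta\xi$, whichever law in $\mathcal N$ the coordinates of $\xi$ have. Its widths do not depend on $\delta$.*

Put $\sigma_0=\sigma(z_0)$ and $\sigma_1=\sigma'(z_0)$. We pass small signals through $\sigma$ near $z_0$, as in [10].

**Lemma 1.** *Let $\Psi(x,s)$ be a network with one hidden layer on $\mathbb R^n\times\mathbb R^m$. There are networks $\theta_\delta$ with three hidden layers and fixed widths such that*

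$$f_{\theta_\delta+\delta\xi}(x)\to\Psi(x,S_1,\dots,S_m)\qquad(\delta\to0),$$

*uniformly for $x\in X$ and $\xi$ in bounded sets. Here $S_i=\beta_i+\sigma_0\sum_{j=1}^n\omega_{ij}$, and the $\beta_i,\omega_{ij}$ are distinct coordinates of $\xi$.*

*Proof.* The first layer has $n$ units with pre-activations $z_0+\sqrt\delta\,x_j$. After mutation they output

$$H^1_j=\sigma_0+\sigma_1\sqrt\delta\,x_j+o(\sqrt\delta).$$

The second layer has $n$ relay units with pre-activations $z_0+(H^1_j-\sigma_0)/\sigma_1$. Mutation changes these by $O(\delta)$, so the relay units also output $\sigma_0+\sigma_1\sqrt\delta\,x_j+o(\sqrt\delta)$.

The second layer also has $m$ seed units with zero weights and bias $z_0$. The mutated pre-activation of the $i$th is

$$z_0+\delta\Big(\beta_i+\sum_j\omega_{ij}H^1_j\Big)=z_0+\delta S_i+o(\delta),$$

so it outputs $\sigma_0+\sigma_1\delta S_i+o(\delta)$.

Hence an affine map that depends only on $\delta$ sends $H^2$ to $(x,S)+o(1)$. Compose $\Psi$ with this map to define the third layer and the output weights. Since $H^2$ is bounded, mutation changes the third-layer pre-activations by $O(\delta)$. The third-layer outputs are then bounded, so mutating the output weights adds $O(\delta)$. The claim follows because $\sigma$ is uniformly continuous on bounded sets. ∎

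*Proof of Theorem 1.* Let $\mu$ be uniform on $(g_b)_{b\in\{\pm1\}^q}$. Take $m=2qk$ seeds, name them $S_{l,i}$ and $S'_{l,i}$, and put

$$Z_l=\sum_{i=1}^k(S_{l,i}-S'_{l,i}),\qquad l=1,\dots,q.$$

The $Z_l$ are independent and symmetric. Their sign vector $b$, with ties broken by fair coins, is therefore uniform. This is von Neumann's way of removing bias.

Each $Z_l$ is a sum of $k$ coordinates of $\xi$ plus an independent variable. By (F2) we can fix $k$ so that $\mathbb P(\min_l|Z_l|<1)\le\varepsilon/2$ for all $\nu\in\mathcal N$. By tightness, fix $R$ so that $\mathbb P(\|S\|_\infty>R)\le\varepsilon/4$ for all $\nu\in\mathcal N$.

On the compact subset of $X\times[-R,R]^m$ where $\min_l|Z_l(s)|\ge1$, the function $(x,s)\mapsto g_{\operatorname{sign}Z(s)}(x)$ is continuous. By (F1), choose $\Psi$ within $\varepsilon/2$ of it there. This fixes the widths in Lemma 1.

By tightness again, $\xi$ lies in a fixed bounded set with probability at least $1-\varepsilon/4$. For small $\delta$, the error in Lemma 1 is at most $\varepsilon/2$ on that set. Thus $\|\tilde f-g_b\|_\infty\le\varepsilon$ with probability at least $1-\varepsilon$. ∎

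**Remark (the probabilities in [1]).** For ReLU, fix $0<r<1$ and take $m=1$ and $z_0=r/(2n)$. Then $|S_1-\beta_1|\le r/2$ whenever $\|\xi\|_\infty\le1$. Let $\Psi$ approximate $g$ for $s\in[r/2,2]$ and $h$ for $s\in[-2,-r/2]$. For small $\delta_2$ and $\delta_1=r\delta_2$, Lemma 1 gives the bounds $F(\delta_2)-F(\delta_1)$ and $F(-\delta_1)-F(-\delta_2)$ for every $F$ supported in $[-\delta_2,\delta_2]$.

Here $\delta_2$ depends on $r$. That dependence disappears if, as the sketch in [1] implicitly assumes, unused connections leaving the large units do not mutate. In that case let the second layer compute approximations of $g+M>0$ and $h+M>0$, together with a switch $K'$. As in [1], the switch amplifies one mutation, so that it is $0$ when that mutation is at most $-\delta_1$ and very large when it exceeds $\delta_1$. The third layer then outputs $(g+M)_+-(M)_++(h+M-K')_+-(g+M-K')_+$.

## S3 Mutations of Any Size

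Now $\nu$ is fixed and is not scaled down. Write $\Lambda(\tau)=\log\int e^{\tau\omega}\,\nu(d\omega)$. Call $\nu$ *light* if $\Lambda$ is finite on $\mathbb R$ and $\liminf_{\tau\to\infty}\Lambda(\tau)/\tau^2=0$. Every law with bounded support is light.

**Theorem 2.** *Let $\sigma$ be the ReLU, and let $\nu$ be nondegenerate with $\Lambda$ finite on $\mathbb R$. Let $\mu$ and $\varepsilon>0$ be arbitrary.*

*(a) If $\nu$ is light, a network with three hidden layers $\varepsilon$-realizes $\mu$.*

*(b) For every Borel probability measure $\pi$ on $X$, a network with three hidden layers $\varepsilon$-realizes $\mu$ on a compact set $E$ with $\pi(E)\ge1-\varepsilon$. In particular, three hidden layers suffice on any prescribed finite set.*

*(c) A network with five hidden layers $\varepsilon$-realizes $\mu$.*

We build the last hidden layer first.

### S3.1 A Decoder Made of Rarely Active Units

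Up to a constant factor, an exponential Poisson intensity is preserved by independent displacements of the points. This fact is well known in the theory of competing particles [11]. We apply it to the thresholds of a layer.

**Lemma 2.** *Suppose that $\Lambda$ is finite on $\mathbb R$, and that either $\nu$ is light or $d=1$. Let $\Phi\in C([-R,R]^d)$, $c>0$ and $\varepsilon>0$. There are arbitrarily large $B$ for which some ReLU network $D$, with $d$ inputs and one hidden layer, satisfies*

$$\mathbb E\sup_{t\in[-R,R]^d}\big|\tilde D(B+ct_1,\dots,B+ct_d)-\Phi(t)\big|<\varepsilon .$$

*Proof.* By the Stone–Weierstrass theorem, we may assume that $\Phi$ is a finite sum of terms $ae^{\langle\kappa,t\rangle}$. We build one population of units for each term. All populations share three large parameters, chosen in the order $N,\lambda,B$. Fix one term.

*Step 1: the units.* A unit with threshold $y\in\mathbb R$ has outgoing weight $a\lambda/N$. Its incoming weights $v_j$ and bias $b$ are determined by $B\sum_jv_j+b=-y$ together with

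$$v_j=\frac{\kappa_j}{\lambda c}-\Lambda'(\lambda B)\quad\text{(light case)},\qquad\text{or}\qquad b=-\frac{B\kappa}{\lambda c}\quad(\text{case }d=1).$$

Let $\omega_j$, $\beta$ and $\alpha$ be the mutations of its incoming weights, bias and outgoing weight. Put $Y=B\sum_j\omega_j+\beta$ and $z=\lambda(Y-y)$. Substitution shows that the mutated pre-activation at input $(B+ct_j)_j$ is

$$\lambda^{-1}\big(z+\langle\kappa+\zeta,t\rangle\big),$$

where in the two cases, respectively,

$$\zeta_j=\lambda c\,\big(\omega_j-\Lambda'(\lambda B)\big)\qquad\text{or}\qquad \zeta=\frac cB\,(z-\lambda\beta).$$

*Step 2: the thresholds.* For now, let the thresholds be the infinitely many points of a Poisson process with intensity $N\lambda e^{\lambda y}\,dy/\mathbb Ee^{\lambda Y}$, independent of the mutations. Define the tilted laws $\nu_\tau(d\omega)=e^{\tau\omega-\Lambda(\tau)}\nu(d\omega)$. Since $e^{\lambda y}=e^{-z}e^{\lambda Y}$, fact (F4) shows that the points $(z_i,\omega_i,\beta_i,\alpha_i)$ form a Poisson process with intensity

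$$Ne^{-z}dz\otimes\nu_{\lambda B}^{\otimes d}\otimes\nu_\lambda\otimes\nu .$$

The population outputs

$$O(t)=\sum_i\Big(\frac aN+\frac{\alpha_i}\lambda\Big)\big(z_i+\langle\kappa+\zeta_i,t\rangle\big)_+ .$$

*Step 3: the error.* Put $C=R\|\kappa\|_1$ and $U=(z+C+R\|\zeta\|_1)_+$. Define

$$T(u)=\frac1N\sum_i(z_i+u)_+,\qquad \Delta=\int_{\mathbb R} e^{-z}\,\mathbb E^*\big[U-(z+C)_+\big]\,dz,$$

where $\mathbb E^*$ integrates $(\omega,\beta)$ against the tilted laws. For every $t$ in the cube we have $(z+\langle\kappa+\zeta,t\rangle)_+\le U$. Since the ReLU is convex and nondecreasing, we also have

$$\big|(z+\langle\kappa+\zeta,t\rangle)_+-(z+\langle\kappa,t\rangle)_+\big|\le U-(z+C)_+ .$$

Using (F4) and $\int e^{-z}(z+u)_+\,dz=e^u$, we obtain

$$\mathbb E\sup_t\big|O(t)-ae^{\langle\kappa,t\rangle}\big|\le|a|\,\mathbb E\sup_{|u|\le C}|T(u)-e^u|+|a|\Delta+\frac N\lambda\,\mathbb E|\alpha|\,(e^C+\Delta).\tag{1}$$

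The law of $T$ depends only on $N$, and $T(u)$ has mean $e^u$ and variance $2e^u/N$. Both $T(u)$ and $e^u$ are nondecreasing in $u$. Comparing them on a fine finite grid shows that the first term of (1) tends to $0$ as $N\to\infty$.

Fix $N$ to make that term small for all populations. Then fix $\lambda$ to make every $N\,\mathbb E|\alpha|\,e^C/\lambda$ small. It remains to show that $\Delta\to0$ along a sequence $B\to\infty$ common to all populations.

*Step 4: the light case.* For every integer $k\ge1$ there is $\tau_k\ge k$ with

$$\Lambda'(\tau_k+k)-\Lambda'(\tau_k-k)\le1/k.$$

Otherwise the nondecreasing function $\Lambda'$ would grow at least linearly, so $\Lambda$ would grow at least quadratically.

Take $B=\tau_k/\lambda$. For $|u|\le k$, convexity of $\Lambda$ gives

$$0\le\log\mathbb E^*e^{u(\omega_j-\Lambda'(\tau_k))}=\Lambda(\tau_k+u)-\Lambda(\tau_k)-u\Lambda'(\tau_k)\le|u|/k .$$

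Thus $\mathbb E^*\cosh(u\zeta_j)\to1$ for every fixed $u$. It follows that $\zeta\to0$ in probability and that $e^{R\|\zeta\|_1}$ is bounded in $L^2$. Therefore

$$\Delta=e^C\big(\mathbb E^*e^{R\|\zeta\|_1}-1\big)\to0.$$

*Step 5: the case $d=1$.* Here $\zeta\to0$ for each fixed $(z,\beta)$ as $B\to\infty$, and the law $\nu_\lambda$ of $\beta$ does not depend on $B$. For $B\ge4Rc$ we have

$$U\le(z+|z|/4+s)_+,\qquad s=C+\lambda|\beta|/4.$$

The integral of this bound against $e^{-z}dz$ is at most $\frac34e^{4s/3}+\frac54+s$, which is $\nu_\lambda$-integrable. Dominated convergence gives $\Delta\to0$.

*Step 6: a finite parent.* Fix $B$ so that the bounds (1), summed over the populations, total less than $\varepsilon$. The sum $\sum_i(|a|/N+|\alpha_i|/\lambda)U_i$ has finite expectation. So for large $y_0$, deleting all units with $|y|>y_0$ keeps the expected error below $\varepsilon$.

Almost surely only finitely many units remain. The thresholds are independent of the mutations, so some fixed realization of the thresholds has expected error below $\varepsilon$. That realization defines $D$. ∎

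### S3.2 The Encoder

**Lemma 3.** *Let $F_1,\dots,F_d$ be ReLU networks with one hidden layer on a compact input set, and let $m\ge0$. For $a>0$ and $B\in\mathbb R$ there are two ReLU layers, of widths independent of $a$ and $B$, whose $d$ mutated second-layer pre-activations are $B+a^2t_j(x)$, where*

$$t_j(x)=F_j(x)+S_j+\eta_j(x).$$

*Each $S_j$ is a sum of $m$ distinct coordinates of $\xi$. The functions $t_j$ do not depend on $B$, and $\|\eta_j\|_\infty\to0$ as $a\to\infty$ for every $\xi$.*

*Proof.* Write $F_j=\sum_ku_{jk}(p_k)_+$ with $p_k$ affine. The first layer has units with pre-activations $ap_k$, and $m$ further units with zero weights and bias $a^2$. After mutation, these two kinds of unit output $a(p_k)_++O(1)$ and $a^2+O(1)$.

Give the $j$th second-layer unit bias $B$, weights $au_{jk}$ from the first kind, and zero weights from the second kind. Let $S_j$ be the sum of the mutations of those zero weights. The mutated pre-activation is then $B+a^2(F_j+S_j)+O(a)$. The remainder is uniform in $x$ and does not involve $B$. ∎

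### S3.3 Proof of Theorem 2

Let $\mu$ be uniform on $g_1,\dots,g_J$. Extend each $g_l$ to $\mathbb R^n$ by composing it with the nearest-point projection onto $X$.

By (F2), choose $m$ so that a sum $S$ of $m$ independent mutations has no atom heavier than $\varepsilon/(8J)$. The $J$ open intervals cut out by the $l/J$-quantiles of $S$ each have probability at least $(1-\varepsilon/4)/J$. They therefore contain compact intervals $I_l$ of probability at least $(1-\varepsilon/2)/J$. So we can couple $S$ with a uniform index $\ell$ in such a way that

$$\mathbb P(S\in I_\ell)\ge1-\varepsilon/2 .$$

Choose $\gamma>0$ so small that the closed $\gamma$-neighborhoods $I_l^\gamma$ are disjoint, and that $|g_l(x)-g_l(x')|\le\varepsilon/2$ for all $l$ whenever $\|x-x'\|_\infty\le\gamma$.

*The code for (a).* Apply Lemma 3 with $d=n+1$, $F_j(x)=Ax_j$ for $j\le n$, and $F_{n+1}=0$. Let $S=S_{n+1}$. Take $A$ so large that $\max_{j\le n}|S_j|+\gamma\le A\gamma$ with probability at least $1-\varepsilon/8$. Let $\Phi$ be a continuous function with

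$$\Phi(t)=g_l(t_1/A,\dots,t_n/A)\qquad\text{whenever }t_{n+1}\in I_l^\gamma .$$

*The code for (b).* By inner regularity, there are finitely many disjoint nonempty compact sets $E_k\subseteq X$, of diameter at most $\gamma$, whose union $E$ has $\pi(E)\ge1-\varepsilon$. Pick $x_k\in E_k$. Take $A$ so large that all the intervals $Ak+I_l^\gamma$ are disjoint.

By (F1), choose $F_1$ within $\gamma/2$ of $Ak$ on each $E_k$. Apply Lemma 3 with $d=1$, and let $S=S_1$. Let $\Phi$ be a continuous function equal to $g_l(x_k)$ on $Ak+I_l^\gamma$.

*Decoding.* In both cases, take $a$ so large that $\max_j\|\eta_j\|_\infty\le\gamma/2$ with probability at least $1-\varepsilon/8$. There is then a constant $R$ such that, with probability at least $1-3\varepsilon/4$,

$$t(x)\in[-R,R]^d\quad\text{and}\quad|\Phi(t(x))-g_\ell(x)|\le\varepsilon/2\tag{2}$$

for all $x\in X$ in case (a), and for all $x\in E$ in case (b).

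None of these choices depends on $B$. Apply Lemma 2 with $c=a^2$, accuracy $\varepsilon^2/8$ and $B>cR$, and use $D$ as the third layer and the output. On the event (2), the second-layer pre-activations are positive, so $D$ receives exactly $(B+ct_j(x))_j$. By Markov's inequality, its error exceeds $\varepsilon/2$ with probability at most $\varepsilon/4$. This proves (a) and (b).

*Part (c).* Use the code for (a), which did not require lightness, with $B=cR$. On the event (2), the second layer's output lies in $[0,2cR]^{n+1}$, and $\Phi(t(x))$ is a continuous function of that output.

Apply (F1) and Lemma 3 on this cube, with $d=1$ and $m=0$. This adds two layers that end in a single pre-activation $B'+c't'(x)$. With probability as close to $1$ as we wish, $t'(x)$ is uniformly as close to $\Phi(t(x))$ as we wish on the event (2). Lemma 2, with $d=1$ and the identity as target, supplies $B'$ and the fifth layer. The added errors are arbitrarily small and $\varepsilon$ was arbitrary, so (c) follows. ∎

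### S3.4 Why the Activation and the Tail Matter

**Proposition 1.** *Let $\nu$ be nondegenerate. Suppose that either*

- *$\sigma=\tanh$, or*
- *$\sigma$ is the ReLU and, for some $c>0$, $\nu((t+1,\infty))\ge c\,\nu((t,\infty))$ for all $t$.*

*Then there is $\varepsilon>0$ such that no network of any depth $\varepsilon$-realizes the point mass at the constant function $1$.*

*Proof.* Choose $r>0$ with $p=1-Q(\nu,r)>0$. Suppose that a network $\varepsilon$-realizes the target, and fix an input $x$. Put $\eta=\tanh(r/2)$ in the first case and $\eta=1$ in the second. Let $\mathcal A$ be the event that some unit of the last hidden layer has output at least $\eta$ in absolute value.

For tanh, the bias mutation of any one unit gives $\mathbb P(\mathcal A)\ge p$.

For ReLU, some unit of that layer is active with probability at least $1-\varepsilon$. Condition on all mutations except the biases of that layer, which makes its units independent. Given which unit is the first active one, its output exceeds $1$ with probability at least $c$. Hence $\mathbb P(\mathcal A)\ge c(1-\varepsilon)$.

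Suppose that $2\varepsilon\le\eta r$. On $\mathcal A$, condition on everything except the outgoing weight of the first unit that witnesses $\mathcal A$. Then $|\tilde f(x)-1|>\varepsilon$ with probability at least $p$. Thus $\varepsilon\ge p\,\mathbb P(\mathcal A)$, which fails for small $\varepsilon$. ∎

The ReLU case covers Laplace and Cauchy mutations. For a symmetric log-concave law, the function $t\mapsto-\log\nu((t,\infty))$ is convex. If its slope is bounded, Proposition 1 applies. Otherwise $\Lambda$ is finite and Theorem 2 applies. Within this class, finiteness of $\Lambda$ is therefore necessary and sufficient for universality at a fixed scale.

## S4 Two Hidden Layers Do Not Suffice

Write $\mathbf 0=(0,\dots,0)$, $\mathbf 1=(1,\dots,1)$ and $\rho=(n+1)^{-1/2}$.

**Theorem 3.** *Consider networks with at most two hidden layers, of any widths, under any mutation law.*

*(a) Let $\sigma$ be nonnegative and nondecreasing. If $g(\mathbf 0)-h(\mathbf 0)>2\varepsilon$ and $h(\mathbf 1)-g(\mathbf 1)>2\varepsilon$, then*

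$$\min\big\{\mathbb P(\|\tilde f-g\|_\infty\le\varepsilon),\ \mathbb P(\|\tilde f-h\|_\infty\le\varepsilon)\big\}\le\frac{1+\rho}4<0.43 .$$

*(b) There are $\varepsilon_0>0$ and a measure $\mu$, uniform on five functions, such that no such network with any monotone activation $\varepsilon_0$-realizes $\mu$.*

Let $H(x)$ be the mutated output of the first hidden layer, with a constant coordinate $1$ appended. If there is only one hidden layer, put $H(x)=(x,1)$, and read "conditioning on the first layer" below as no conditioning. In both cases

$$\tilde f(x)=\sum_iA_i\,\sigma(\langle W_i,H(x)\rangle),$$

where $H$, the $A_i$ and the coordinates of the $W_i$ are independent.

### S4.1 Two Functions

The next lemma is a case of the maximal correlation bound for partial sums [12], stated for vectors. Using maximal correlation to rule out a shared random choice goes back to Witsenhausen [13].

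**Lemma 4.** *If $u$ is a bounded function of $H(\mathbf 0)$ and $v$ is a bounded function of $H(\mathbf 1)$, then $|\operatorname{Cov}(u,v)|\le\rho\sqrt{\operatorname{Var}u\operatorname{Var}v}$.*

*Proof.* With one hidden layer, both are constant. Otherwise let $V_0$ be the vector of first-layer bias mutations, and let $V_k$ be the vector of mutations of the weights leaving input $k$. The vectors $V_0,\dots,V_n$ are i.i.d. Moreover, $u=u(V_0)$, while $v$ is a function of $V_0+\dots+V_n$. By symmetry and the Cauchy–Schwarz inequality,

$$(n+1)\,|\operatorname{Cov}(u,v)|=\Big|\operatorname{Cov}\Big(\sum_{k=0}^nu(V_k),\,v\Big)\Big|\le\sqrt{(n+1)\operatorname{Var}u\operatorname{Var}v}.\qquad∎$$

*Proof of Theorem 3(a).* Let $U$ and $V$ be the indicators that $\tilde f$ exceeds $(g+h)/2$ at $\mathbf 0$ and at $\mathbf 1$, respectively. Condition on the first layer, and let $W_i'$ be independent copies of the $W_i$. Then $\tilde f$ has the same law as

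$$x\mapsto\sum_i\Big[(A_i)_+\,\sigma(\langle W_i,H(x)\rangle)-(-A_i)_+\,\sigma(\langle W'_i,H(x)\rangle)\Big].$$

Since $H\ge0$ and $\sigma$ is nonnegative and nondecreasing, this expression is nondecreasing in every $A_i$ and in every coordinate of $W_i$ and of $-W_i'$. By (F3), the conditional covariance of $U$ and $V$ is nonnegative.

Their conditional means are $[0,1]$-valued functions of $H(\mathbf 0)$ and $H(\mathbf 1)$, respectively. Lemma 4 and the law of total covariance give $\operatorname{Cov}(U,V)\ge-\rho/4$.

Let $p$ be the minimum in the statement, and put $p_{ij}=\mathbb P(U=i,V=j)$. Then $p_{10}\ge p$ and $p_{01}\ge p$, so

$$\operatorname{Cov}(U,V)=p_{00}p_{11}-p_{10}p_{01}\le(\tfrac12-p)^2-p^2=\tfrac14-p .$$

Combining the two bounds gives $p\le(1+\rho)/4$. ∎

### S4.2 Every Monotone Activation

Activations such as tanh change sign, so (F3) no longer applies. Instead we show that all of the randomness would have to come from a single parameter.

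Choose distinct points $x_\psi\in X$, indexed by the permutations $\psi$ of $\{1,\dots,5\}$, and let two of them be $\mathbf 0$ and $\mathbf 1$. Choose continuous $g_1,\dots,g_5$ with $g_l(x_\psi)=\psi(l)$, and let $\mu$ be uniform on them.

Give a function $f$ the *label* $l$ if $|f(x_\psi)-\psi(l)|<1/2$ for all $\psi$. Give it the label $*$ if there is no such $l$. The labels $1,\dots,5$ are called *proper*.

**Observation.** Suppose that $f_s(x)$ is monotone in the real parameter $s$ for each $x$, in a direction that may depend on $x$. Then the functions $f_s$ carry at most two proper labels. Indeed, suppose that distinct labels $a,b,c$ occur at increasing values of $s$. Then monotonicity fails at any $x_\psi$ with $\psi(b)=5$.

**Lemma 5.** *Let $L$ be the label of $f(x)=\varphi_x\big(\sum_{j=1}^Nu_j(Z_j,x)\big)$, where the $Z_j$ are independent and each $\varphi_x$ is monotone. Suppose that $\mathbb P(L=*)\le\eta$ and that three proper labels each have probability at least $p>0$. Then all but one of the $Z_j$ can be replaced by constants so that the new label $L'$ satisfies*

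$$\mathbb P(L'\ne L)\le12\sqrt{\eta/p^3}.$$

*Proof.* Split the indices into $T$ and $T^c$. View $L$ as a matrix whose rows are indexed by the values of $Z_T$ and whose columns are indexed by the values of $Z_{T^c}$.

*Claim 1: a $2\times2$ submatrix without $*$ contains at most two labels.*

Suppose that it contains three or more. After transposing if necessary, its columns $(a,b)$ and $(c,d)$ are both nonconstant, and they differ from each other. So some $\psi$ has $\psi(a)<\psi(b)$ and $\psi(c)>\psi(d)$. Changing the row then increases $f(x_\psi)$ in one column and decreases it in the other. But it shifts the argument of $\varphi_{x_\psi}$ by the same amount in both columns, which contradicts monotonicity.

*Claim 2: in a submatrix without $*$ that contains at least three labels, either every row is constant or every column is constant.*

Suppose that row $i$ contains labels $a\ne b$, and let a third label $c$ occur at position $(i',j)$. Apply Claim 1 to rows $i,i'$, pairing column $j$ first with the column of $a$ and then with the column of $b$. It shows that the entry at $(i,j)$ lies in $\{a,c\}\cap\{b,c\}=\{c\}$. So row $i$ contains three labels.

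Now take any column, with entry $d$ in row $i$. Let $d',d''$ be two other labels in that row. By Claim 1, every entry of the column lies in $\{d,d'\}\cap\{d,d''\}=\{d\}$. This proves Claim 2.

Let $I(T)$ be the probability that resampling $Z_T$ changes $L$. Draw six rows and six columns independently, and consider the following events:

- the entries $(1,1),(2,2),(3,3)$ are the three given labels;
- the entries $(4,4)$ and $(5,4)$ differ;
- the entries $(6,5)$ and $(6,6)$ differ.

These events are independent. By Claim 2, together they force a $*$ among the 36 entries. Hence $p^3I(T)I(T^c)\le36\eta$, and so

$$\min\{I(T),I(T^c)\}\le\tau:=6\sqrt{\eta/p^3}.$$

Let $j\ge1$ be the least index with $I(\{j+1,\dots,N\})\le\tau$. By minimality and the last inequality, $I(\{1,\dots,j-1\})\le\tau$. Resampling these two blocks in turn changes $L$ with probability at most $2\tau$. Some fixed choice of the resampled values does at least as well. ∎

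*Proof of Theorem 3(b).* Suppose that a sequence of networks $\varepsilon$-realizes $\mu$ with $\varepsilon\to0$. The activation and the mutation law may vary along the sequence. The label $L$ of the mutant satisfies

$$\mathbb P(L=*)\to0,\qquad\mathbb P(L=l)\to1/5\quad(l=1,\dots,5).\tag{3}$$

We fix the mutations in four stages.

*The first layer.* Let $q_l$ be the probability of $\{L=l\}$ given the first layer. Let $u_l$ and $v_l$ be the corresponding conditional probabilities of $|\tilde f(\mathbf 0)-g_l(\mathbf 0)|<1/2$ and of $|\tilde f(\mathbf 1)-g_l(\mathbf 1)|<1/2$. The three events agree outside $\{L=*\}$, so $\mathbb E|u_l-q_l|\to0$ and $\mathbb E|v_l-q_l|\to0$. By Lemma 4,

$$(1-\rho)\operatorname{Var}u_l\le\operatorname{Var}(u_l-v_l)\le\mathbb E|u_l-v_l|\to0 .$$

Thus $q_l\to1/5$ in probability for each $l$. We can therefore fix the first-layer mutations and keep (3).

*All units but one.* Apply Lemma 5 with $Z_i=(A_i,W_i)$ and each $\varphi_x$ the identity. We keep (3) for a function of the form

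$$D(x)+A\,\sigma(\langle W,H(x)\rangle),$$

where $D$ and $H$ are deterministic. Write its label as $L(A,W)$, and put $\eta=\mathbb P(L(A,W)=*)$, so that $\eta\to0$.

*The outgoing weight.* By the Observation, at most two proper labels occur for each fixed $W$. For an independent copy $A'$ of $A$, it follows that

$$\mathbb P\big(L(A',W)=L(A,W)\ne*\big)\ge\tfrac12\,\mathbb E\big[\mathbb P(L(A,W)\neq*\mid W)^2\big]\ge\tfrac12(1-\eta)^2 .$$

By Markov's inequality, the values $a$ with $\mathbb P(L(a,W)=*)>\sqrt\eta$ have probability at most $\sqrt\eta$ under the law of $A'$. So we can fix $a$ with

$$\mathbb P(L(a,W)=*)\le\sqrt\eta,\qquad\mathbb P\big(L(a,W)=L(A,W)\ne*\big)\ge\tfrac12-o(1).$$

By (3), each proper label contributes at most $1/5+o(1)$ to the last probability. The third largest contribution is therefore at least $\frac13(\frac12-\frac25)-o(1)$. Thus $L(a,W)$ takes three proper labels with probability at least $1/30-o(1)$ each.

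*All incoming weights but one.* Apply Lemma 5 to the coordinates of $W$, with $\varphi_x=D(x)+a\sigma(\cdot)$. Far enough along the sequence, we obtain a function of a single real coordinate of $W$ that still takes three proper labels. At every $x$ it is monotone in that coordinate. This contradicts the Observation. ∎
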